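# A Short Proof of the Limit Distribution of the MM Bridge Regression Estimator

Claude

*Autonomous unpublished manuscript*

The MM bridge regression estimator minimizes a bounded, nonconvex loss with an estimated scale, plus an $L_\gamma$ penalty. Its limit distribution was given by Arslan (2015) and by Smucler and Yohai (2015). We derive it from one expansion of the objective function that is valid on the whole parameter space and needs only second moment bounds. The argument covers every $\gamma>0$, for random and for fixed designs. It requires no preliminary consistency theorem for the estimator, no empirical process theory and no argmin theorem. We also include short proofs of consistency and sparsity. Examples show that a centering condition left implicit by Arslan (2015) cannot be omitted, and that the sparsity statement fails for $\gamma=1$.

*Keywords*: Bridge regression, Limit distribution, MM estimator, Nonconvex loss, Robust regression, Sparsity.

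## 1 Introduction

Let the observations follow the linear model

$$y_i=x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are iid with distribution $F$, and $\beta_0$ is an interior point of a compact set $\Omega\subset\mathbb R^p$. Bridge regression (Frank and Friedman, 1993) adds the penalty $\lambda_n\sum_j|\beta_j|^\gamma$ to the residual sum of squares. Knight and Fu (2000) found its limit distribution. Replacing the squared loss by the bounded loss of the MM method (Yohai, 1987) gives the MM bridge regression (MM-BR) estimator.

The main theorem of Arslan (2015, Proposition 2) extends the result of Knight and Fu to this estimator. Its proof takes the limits of the scale, the score and the Hessian from Yohai (1985). It then replaces the loss by a quadratic Taylor polynomial and treats $\gamma\ge1$ and $\gamma<1$ by different argmin arguments. Since the loss is not convex, this replacement needs a justification away from $\beta_0$, which is not given there.

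Smucler and Yohai (2015) treat random designs and symmetric unimodal errors, without assuming that $\Omega$ is compact. They establish in turn consistency, the $\sqrt n$ rate, and separate limit theorems for $\gamma\ge1$ and $\gamma<1$ (their Theorems 3, 4, 7 and 8). Hejný et al. (2025) give a general result for convex penalties and no estimated scale. They combine a Glivenko–Cantelli theorem, a rate theorem and the functional argmin theorem of van der Vaart and Wellner (1996).

The purpose of this paper is to replace these stages by a single estimate. In the local parameter $u=\sqrt n(\beta-\beta_0)$, we compare the nonlinear part of the loss with its expectation, instead of its Taylor polynomial. The error is $o_p(1)(1+|u|^2)$, uniformly on all of $\mathbb R^p$. This yields the rate directly, and the limit is then identified by weak convergence in $\mathbb R^{2p}$. Beyond calculus and elementary probability, we use only the Lindeberg central limit theorem and two textbook facts:

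- A sequence of random vectors that is bounded in probability has a subsequence converging in distribution (van der Vaart, 1998, Theorem 2.4).
- A finite convex function on $\mathbb R^p$ is differentiable Lebesgue almost everywhere (Rockafellar, 1970, Theorem 25.5).

The individual devices are classical. Second moment bounds on a geometric grid go back to Huber (1967), and weighted remainder bounds to Huber (1967) and Pollard (1985). They work near the true parameter, after consistency has been proved, whereas we use the bound globally. Deducing uniqueness of a minimizer from differentiability of the convex conjugate is standard in convex analysis; see Cox (2020) for general results on almost sure uniqueness. Our proof of Proposition 1 is the usual one, and that of Proposition 3 follows the comparison in Huang et al. (2008, Lemma 2).

Section 2 states the results and Section 3 presents the expansion. Section 4 contains the examples and Section 5 concludes. All proofs are in the Appendix.

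## 2 The MM Bridge Regression Estimator

### 2.1 MM-BR Estimation

Write $r_i(\beta)=y_i-x_i^T\beta$. Throughout, $\hat\beta_s$ is an initial estimator with $\hat\beta_s\to_p\beta_0$, at any rate. The scale estimator $\hat\sigma$ is a positive solution of

$$\frac1n\sum_{i=1}^n\rho_0\left(\frac{r_i(\hat\beta_s)}{\sigma}\right)=\frac12, \tag{2}$$

and we set $\hat\sigma=1$ if there is none. Its population value $\sigma_0$ is defined as the unique positive solution of $E\rho_0(\varepsilon_1/\sigma)=1/2$. For $\gamma>0$ and constants $\lambda_n\ge0$, the MM-BR estimator $\hat\beta_n$ is any measurable minimizer over $\Omega$ of

$$L_n(\beta)=\hat\sigma^2\sum_{i=1}^n\rho_1\left(\frac{r_i(\beta)}{\hat\sigma}\right)+\lambda_n\sum_{j=1}^p|\beta_j|^\gamma. \tag{3}$$

### 2.2 Assumptions

Arslan (2015) does not specify whether the $x_i$ are random, so we treat both cases. In a *random design* they are iid and independent of the errors. In a *fixed design* they are constants. Put $l_i(\beta)=E\rho_1(r_i(\beta)/\sigma_0)$. We keep Arslan's numbering for A1–A5.

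A1: Each of $\rho_0,\rho_1$ is even, continuous, bounded and zero at $0$. On $[0,\infty)$ it is nondecreasing, and strictly increasing while below its supremum.

A2: $\rho_1\le\rho_0$, and both have supremum $a$.

A3: Each $l_i$ attains its minimum over $\Omega$ at $\beta_0$. The limit $l=\lim n^{-1}\sum_{i\le n}l_i$ exists on $\Omega$, and $\beta_0$ is its only minimizer.

A4: $\rho_1$ has two continuous derivatives and equals $a$ outside a bounded interval.

A5: $n^{-1}\sum_{i\le n}x_ix_i^T\to C$, a nonsingular matrix.

For a random design $l_i=l$, so A3 just says that $\beta_0$ is the unique minimizer of $l$, and A5 says that $Ex_1x_1^T=C$. For a fixed design, A3 spells out Arslan's condition with the expectation taken over the errors only. Remark 2 in the Appendix covers a weaker reading.

Let $\Psi=\rho_1'$, $A=E\Psi^2(\varepsilon_1/\sigma_0)$ and $B=E\Psi'(\varepsilon_1/\sigma_0)$. We make two further conditions explicit.

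A6: $B>0$.

A7: $E\{x_i\Psi(\varepsilon_i/s)\}=0$ for all $i$ and all $s$ in a neighborhood of $\sigma_0$.

Arslan (2015) uses A6 tacitly, in dividing by $B$ and in taking the limit criterion to have a unique minimizer. Condition A7 holds whenever $F$ is symmetric, as in Yohai's theory, from which Arslan quotes the limit of the score. It also holds for every $F$ in a random design with $Ex_1=0$. Without A7 the limit theorem is false (Example 1). We use A7 only to prove the quoted limit of the score, and Remark 1 shows that this limit is necessary for the theorem.

### 2.3 Asymptotic Properties

*Consistency.* The first result is included for completeness. The other two do not depend on it.

**Proposition 1.** *Assume A1–A3, and also A5 if the design is fixed. Let $\lambda_n/n\to\lambda_0\ge0$. Then the distance from $\hat\beta_n$ to the set of minimizers over $\Omega$ of*

$$Z(\beta)=\sigma_0^2\,l(\beta)+\lambda_0\sum_j|\beta_j|^\gamma$$

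*tends to zero in probability. In particular, $\hat\beta_n\to_p\beta_0$ if $\lambda_0=0$.*

*Limit distribution.* The main theorem is the following.

**Proposition 2.** *Assume A1–A7, and let $\lambda_n/n^{\min(\gamma,1)/2}\to\lambda_0\ge0$. Let $W\sim N_p(0,\sigma_0^2AC)$ and*

$$V(u)=-u^TW+\frac B2u^TCu+P(u),$$

*where*

$$P(u)=\begin{cases}\lambda_0\gamma\sum_j u_j\operatorname{sgn}(\beta_{0j})|\beta_{0j}|^{\gamma-1},&\gamma>1,\\[2pt] \lambda_0\sum_j\{u_j\operatorname{sgn}(\beta_{0j})I(\beta_{0j}\ne0)+|u_j|I(\beta_{0j}=0)\},&\gamma=1,\\[2pt] \lambda_0\sum_j|u_j|^\gamma I(\beta_{0j}=0),&\gamma<1.\end{cases}$$

*Then $V$ has a unique minimizer almost surely, and*

$$\sqrt n(\hat\beta_n-\beta_0)\to_d\arg\min_uV(u).$$

The factor $\gamma$ in the first case is missing from Arslan's statement. It appears in the proof given there, and in Smucler and Yohai (2015).

*Sparsity.* Write $\beta_0=(\beta_{01}^T,0^T)^T$, and partition $\hat\beta_n=(\hat\beta_{n1}^T,\hat\beta_{n2}^T)^T$ in the same way.

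**Proposition 3.** *Assume A1–A7. If $0<\gamma<1$, $\lambda_n/n\to0$ and $\lambda_n/n^{\gamma/2}\to\infty$, then $\Pr(\hat\beta_{n2}=0)\to1$.*

For $\gamma<1$, this range of $\lambda_n$ contains those of Arslan (2015, Proposition 3) and Smucler and Yohai (2015, Theorem 5(i)). Arslan also states the conclusion for $\gamma=1$, where it is false (Example 3).

## 3 A Global Expansion of the Objective Function

In this section A1–A7 are assumed. We write $|\cdot|$ for the Euclidean norm, and $K$ for constants that do not depend on $n$ or $u$. Put

$$z_i=x_i/\sqrt n,\qquad \tau_n=\sum_i|z_i|^2,\qquad f_s(t)=s^2\rho_1(t/s),\qquad f=f_{\sigma_0},\qquad \hat f=f_{\hat\sigma}.$$

In both designs,

$$\sum_iEz_iz_i^T\to C,\qquad \sum_iE|z_i|^2I(|z_i|>\delta)\to0\quad\text{for every }\delta>0. \tag{4}$$

For a random design the second limit follows by dominated convergence. For a fixed design, A5 gives $|x_n|^2/n\to0$, and hence $\max_{i\le n}|z_i|\to0$. The first limit gives $E\tau_n\le K$.

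For a function $g$ with a bounded continuous second derivative, define

$$D_ng(u)=\sum_i\{g(\varepsilon_i-z_i^Tu)-g(\varepsilon_i)+g'(\varepsilon_i)z_i^Tu\}.$$

This is linear in $g$ and satisfies

$$D_ng(0)=0,\qquad|\nabla D_ng(u)|\le\|g''\|_\infty\,\tau_n|u|. \tag{5}$$

The vector $\hat u_n=\sqrt n(\hat\beta_n-\beta_0)$ minimizes, over $\Omega_n=\sqrt n(\Omega-\beta_0)$, the function

$$V_n(u)=L_n(\beta_0+u/\sqrt n)-L_n(\beta_0)=-u^T\hat W_n+D_n\hat f(u)+P_n(u), \tag{6}$$

where

$$\hat W_n=\sum_i\hat f'(\varepsilon_i)z_i,\qquad P_n(u)=\lambda_n\sum_j\left(|\beta_{0j}+u_j/\sqrt n|^\gamma-|\beta_{0j}|^\gamma\right).$$

Identity (6) is exact. We compare its middle term with the nonrandom function

$$M_n(u)=ED_nf(u)=\sum_iER(z_i^Tu),\qquad R(v)=E\{f(\varepsilon_1-v)-f(\varepsilon_1)+f'(\varepsilon_1)v\}.$$

**Lemma 1.** *(i) $\hat\sigma\to_p\sigma_0$. (ii) $\hat W_n\to_dW$.*

**Lemma 2.** $\displaystyle\sup_{u\in\mathbb R^p}\frac{|D_n\hat f(u)-M_n(u)|}{1+|u|^2}\to_p0.$

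**Lemma 3.** *(i) $M_n(u)\to\frac B2u^TCu$ uniformly on bounded sets. (ii) There is $c>0$ such that $M_n(u)\ge c|u|^2$ on $\Omega_n$ for all large $n$.*

## 4 Examples

In the examples, $\rho(t)=\min\{1,1-(1-t^2)^3\}$ is the bisquare function and $\Omega$ is a sufficiently small ball around $\beta_0$. Note that $\rho''(t)=6(1-t^2)(1-5t^2)$ for $|t|\le1$.

*Example 1: A7 cannot be omitted.* Take $p=1$, $x_i=1$, $\lambda_n=0$ and $\rho_0=\rho_1=\rho$. Start with the distribution on $\{-1/4,\,1/\sqrt5\}$ for which $\Psi$ has mean zero. Since $\rho<1/2$ at both points, we can mix it with a two-point distribution outside $[-2,2]$ to obtain $F$ with $E\rho(\varepsilon_1)=1/2$ and $E\varepsilon_1=0$. As $\Psi'(1/\sqrt5)=0$, we have

$$\sigma_0=1,\qquad E\Psi(\varepsilon_1)=0,\qquad B>0,\qquad E\varepsilon_1\Psi'(\varepsilon_1)=-B/4,$$

and A1–A6 hold.

Use the consistent initial estimator $\hat\beta_s=\bar y+n^{-1/8}$. By Taylor's formula, the left side of (2) at $\sigma=1$ is $1/2+(B/2+o_p(1))n^{-1/4}$. That side is uniformly Lipschitz in $\sigma$ near $1$. Hence, for some $c_1>0$, $|\hat\sigma-1|\ge c_1n^{-1/4}$ with probability tending to one. Lemma 1(i), which does not use A7, and the mean value theorem give

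$$\frac1n\sum_i\Psi(\varepsilon_i/\hat\sigma)=O_p(n^{-1/2})+(B/4+o_p(1))(\hat\sigma-1).$$

Thus $|\hat W_n|\to_p\infty$. At an interior minimizer, (5) and (6) give $|\hat W_n|\le K|\hat u_n|$. Therefore $\sqrt n|\hat\beta_n-\beta_0|\to_p\infty$. The effect of the preliminary scale under asymmetric errors is known; see Croux et al. (2003).

*Example 2: for a fixed design, the first sentence of A3 cannot be omitted.* Take $p=1$ and $\lambda_n=0$. Let $F$ have mass $1/10$ at each of $\pm1/4$ and mass $2/5$ at each of $\pm2$. Let $\rho_0=\rho_1=a\rho$, with $a$ chosen so that $\sigma_0=1$. Then A6 and A7 hold. Also $R(2)<0$, because $E\rho(\varepsilon_1-2)=3/5<E\rho(\varepsilon_1)$.

Let $x_i=\log i$ on a set of indices whose counting function is asymptotic to $\kappa n/\log^2n$, and let $x_i=1$ otherwise. Then A5 holds with $C=1+\kappa$, and $l(\beta_0+h)-l(\beta_0)=R(h)>0$ for small $h\ne0$. However, at $u_n=2\sqrt n/\log n$,

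$$M_n(u_n)/u_n^2\to B/2+\kappa R(2)/4,$$

which is negative for large $\kappa$. Lemmas 1 and 2 do not use A3, so $V_n(u_n)\to_p-\infty$. On bounded sets $V_n$ is uniformly $O_p(1)$. Hence $|\hat u_n|\to_p\infty$.

*Example 3: sparsity fails for $\gamma=1$.* Take normal errors, $\rho_0=\rho_1=\rho$, $\beta_0=(1,0)^T$ and $\lambda_n=n^{3/4}$. Let $x_i$ alternate between $(1,1)^T$ and $(1,3)^T$. Then A1–A7 hold. By Lemmas 1 and 2 and the boundedness of the design,

$$n^{-1/2}V_n(n^{1/4}t)\to_p\frac B2(t_1^2+4t_1t_2+5t_2^2)+t_1+|t_2|$$

uniformly on bounded sets. The limit has the unique minimizer $(-3,1)^T/B$. By (9) in the Appendix, $n^{-1/4}\hat u_n=O_p(1)$. Hence $n^{1/4}\hat\beta_{n2}\to_p1/B$, and $\Pr(\hat\beta_{n2}=0)\to0$. This is the obstruction found for the least squares LASSO by Zou (2006) and Zhao and Yu (2006).

## 5 Conclusions and discussion

The limit distribution of the MM-BR estimator follows from identity (6) and one uniform bound. The bound is elementary because the nonlinear part of the loss has standard deviation $O(|u|)$, while its mean grows like $|u|^2$. The ratio is summable over dyadic scales, so distant minima are excluded by the same calculation that gives the local approximation. Neither A2 nor any moment of the errors is used.

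The dimension $p$ is fixed throughout, and the results concern global minimizers. In the proof of Proposition 2, compactness of $\Omega$ enters only through the deterministic Lemma 3(ii).

## Appendix

*Proof of Lemma 1.* (i) Let $\pi_n(T)$ be the fraction of $i\le n$ with $|x_i|>T$. Then $\sup_nE\pi_n(T)\to0$ as $T\to\infty$. This is automatic for a random design and follows from A5 for a fixed one. If $g$ is bounded with modulus of continuity $\omega$, then

$$\frac1n\sum_i|g(r_i(\beta))-g(r_i(\beta'))|\le\omega(T|\beta-\beta'|)+2\|g\|_\infty\pi_n(T). \tag{7}$$

Fix $\sigma>0$ and apply (7) to the uniformly continuous function $g=\rho_0(\cdot/\sigma)$, with $\beta=\hat\beta_s$ and $\beta'=\beta_0$. By the law of large numbers, the left side of (2) tends in probability to $E\rho_0(\varepsilon_1/\sigma)$. This limit is above $1/2$ for $\sigma<\sigma_0$ and below $1/2$ for $\sigma>\sigma_0$. The left side of (2) is continuous and nonincreasing in $\sigma$. So for each small $\delta>0$, with probability tending to one, (2) has a solution and all its solutions lie within $\delta$ of $\sigma_0$.

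(ii) Put $W_n(s)=\sum_if_s'(\varepsilon_i)z_i$, and let $J\subset(0,\infty)$ be a compact interval around $\sigma_0$ on which A7 holds. The derivative $\partial_sf_s'(t)=\Psi(t/s)-(t/s)\Psi'(t/s)$ is bounded and continuous by A4. The summands of $\partial_sW_n(s)$ are independent, and differentiating A7 shows that they are centered. Hence $E|\partial_sW_n(s)|^2\le K$ on $J$. When $\hat\sigma\in J$, the Cauchy–Schwarz inequality gives

$$|W_n(\hat\sigma)-W_n(\sigma_0)|^2\le|\hat\sigma-\sigma_0|\int_J|\partial_sW_n(s)|^2\,ds=o_p(1)\,O_p(1).$$

The summands of $W_n(\sigma_0)$ are independent, centered and bounded by $K|z_i|$. By (4), they satisfy Lindeberg's condition and the sum of their covariances tends to $\sigma_0^2AC$. Thus $W_n(\sigma_0)\to_dW$. ∎

*Proof of Lemma 2.* We have $f_s''(t)=\Psi'(t/s)$, and $\Psi'$ is continuous with compact support. Hence $\|\hat f''-f''\|_\infty\to_p0$. By (5) with $g=\hat f-f$, it suffices to prove the assertion for $X_n=D_nf-M_n$.

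The summands of $D_nf(u)$ are independent, and the $i$th is bounded by $K\min\{|z_i^Tu|,|z_i^Tu|^2\}$. Therefore

$$EX_n(u)^2\le K\sum_iE\min\{|z_i^Tu|^2,|z_i^Tu|^4\}.$$

By (4),

$$E|X_n(u)|\le K|u|,\qquad E|X_n(u)|\to0\quad\text{for each fixed }u. \tag{8}$$

Fix $\delta>0$ and a finite $\delta$-net $N$ in the closed unit ball. Given $u$, let $k\ge0$ be the least integer with $|u|\le2^k$, so that $4^k\le4(1+|u|^2)$. Choose $v\in N$ with $|u-2^kv|\le\delta2^k$. By (5),

$$|X_n(u)-X_n(2^kv)|\le K(\tau_n+E\tau_n)\,\delta\,4^k.$$

Consequently

$$E\sup_u\frac{|X_n(u)|}{1+|u|^2}\le K\delta+4\sum_{v\in N}\sum_{k\ge0}4^{-k}E|X_n(2^kv)|,$$

with $K$ independent of $\delta$. By (8), each term of the series is at most $K2^{-k}$ and tends to zero. So the series tends to zero by dominated convergence, and $\delta$ was arbitrary. ∎

*Proof of Lemma 3.* The function $R$ is Lipschitz and satisfies $|R(v)|\le K\min(|v|,v^2)$. Also $R(v)=\frac B2v^2+o(v^2)$ as $v\to0$. Part (i) follows from (4), using the expansion where $|z_i|\le\delta$ and the bound where $|z_i|>\delta$.

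For (ii), let $h\in\Omega-\beta_0$ and $m_n(h)=M_n(\sqrt nh)/n=n^{-1}\sum_iER(x_i^Th)$. By A3, $\nabla l_i(\beta_0)=0$, so

$$ER(x_i^Th)=\sigma_0^2\{l_i(\beta_0+h)-l_i(\beta_0)\}\ge0.$$

The $m_n$ have a common Lipschitz constant. By A3 they therefore converge uniformly on the compact set $\Omega-\beta_0$, to a continuous function that is positive except at $0$. So it suffices to prove $m_n(h)\ge c|h|^2$ on some fixed neighborhood of $0$.

For a random design this is immediate from A5 and A6. Indeed, by dominated convergence,

$$m_n(h)=ER(x_1^Th)=\tfrac B2h^TCh+o(|h|^2).$$

For a fixed design, put $C_{n,T}=n^{-1}\sum_ix_ix_i^TI(|x_i|\le T)$. The bound on $R$ and A5 give

$$m_n(h)\le Kh^TC_{n,T}h+K|h|/T.$$

On a small sphere around $0$, the left side is eventually bounded away from zero. Hence, for one sufficiently large $T$, the least eigenvalue of $C_{n,T}$ is eventually bounded away from zero. For this $T$ and all small $h$, we have $R(x_i^Th)\ge\frac B4(x_i^Th)^2$ whenever $|x_i|\le T$. The remaining terms are nonnegative, so $m_n(h)\ge\frac B4h^TC_{n,T}h$. ∎

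*Proof of Proposition 1.* The proof of Lemma 1(i) applies under the present assumptions. With A1 it gives $\|\hat f-f\|_\infty\to_p0$. For each $\beta\in\Omega$, Chebyshev's inequality gives $n^{-1}\sum_if(r_i(\beta))\to_p\sigma_0^2l(\beta)$. Take $g=f$ in (7). Its expectation shows that $l$ is continuous, and (7) with a finite net of $\Omega$ makes the convergence uniform. Thus $\sup_\Omega|L_n/n-Z|\to_p0$, and $Z(\hat\beta_n)\to_p\min_\Omega Z$. The claim follows because $Z$ is continuous and $\Omega$ is compact. ∎

*Proof of Proposition 2.*

*Rate.* For $b\ne0$ and all $t$,

$$|b+t|^\gamma-|b|^\gamma\ge-\max(1,\gamma)|b|^{\gamma-1}|t|.$$

To see this, put $y=|1+t/b|$, and use $y^\gamma\ge1+\gamma(y-1)$ if $\gamma\ge1$ and $y^\gamma\ge\min(y,1)$ if $\gamma<1$. Coordinates with $\beta_{0j}=0$ contribute nonnegative terms to $P_n$. Hence $P_n(u)\ge-K\lambda_n|u|/\sqrt n$ for all $u$. Now (6) and Lemmas 2 and 3(ii) give

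$$0=V_n(0)\ge V_n(\hat u_n)\ge c|\hat u_n|^2-o_p(1)(1+|\hat u_n|^2)-\left(|\hat W_n|+K\lambda_n/\sqrt n\right)|\hat u_n|.$$

Since $\hat W_n=O_p(1)$, we obtain, for any sequence $\lambda_n\ge0$,

$$|\hat u_n|=O_p(1+\lambda_n/\sqrt n). \tag{9}$$

Under the present condition on $\lambda_n$, this is $O_p(1)$.

*Limit.* If $\beta_{0j}=0$, the $j$th term of $P_n(u)$ equals $\lambda_nn^{-\gamma/2}|u_j|^\gamma$. Otherwise it equals

$$\lambda_nn^{-1/2}\{\gamma u_j\operatorname{sgn}(\beta_{0j})|\beta_{0j}|^{\gamma-1}+o(1)\},$$

uniformly on bounded sets. Thus $P_n\to P$ uniformly on bounded sets. Put $Q(u)=\frac B2u^TCu+P(u)$. By (6) and Lemmas 2 and 3(i), $V_n(u)=Q(u)-u^T\hat W_n+o_p(1)$, uniformly on bounded sets. Each fixed $u$ eventually lies in $\Omega_n$, and $\hat u_n=O_p(1)$, so

$$Q(\hat u_n)-\hat u_n^T\hat W_n\le Q(u)-u^T\hat W_n+o_p(1). \tag{10}$$

Every subsequence has a further subsequence along which $(\hat u_n,\hat W_n)\to_d(U,W)$ for some $U$. Since $Q$ is continuous, (10) gives $Q(U)-U^TW\le Q(u)-u^TW$ almost surely. This holds simultaneously for all rational $u$, and hence for all $u$. So $U$ minimizes $V$ almost surely.

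*Uniqueness.* Since $Q$ grows quadratically, the convex function $Q^*(w)=\max_u\{u^Tw-Q(u)\}$ is finite. If $u$ attains the maximum at $w$, then

$$Q^*(w')\ge Q^*(w)+u^T(w'-w)\quad\text{for all }w'.$$

Hence $u=\nabla Q^*(w)$ whenever $Q^*$ is differentiable at $w$, which is the case for almost every $w$. If $A>0$, then $W$ has a density, so almost surely $\nabla Q^*(W)$ is the only minimizer of $V$. If $A=0$, then $V=Q$, which is strictly convex for $\gamma\ge1$ and positive away from $0$ for $\gamma<1$. The minimizer is again unique.

All subsequential limits of $\hat u_n$ therefore have the distribution of $\arg\min V$. ∎

*Proof of Proposition 3.* Put $b_n=1+\lambda_n/\sqrt n=o(\sqrt n)$. By (9), the point $(\hat u_{n1},0)$ lies in $\Omega_n$ with probability tending to one. Moving from $\hat u_n$ to this point lowers $P_n$ by at least $\lambda_nn^{-\gamma/2}|\hat u_{n2}|^\gamma$. By (5), it changes the other terms of (6) by at most $(|\hat W_n|+K\tau_n|\hat u_n|)|\hat u_{n2}|$. So if this point lies in $\Omega_n$ and $\hat u_{n2}\ne0$, minimality gives

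$$1\le\frac{n^{\gamma/2}}{\lambda_n}\left(|\hat W_n|+K\tau_n|\hat u_n|\right)|\hat u_n|^{1-\gamma}.$$

The right side is

$$O_p\left(\frac{n^{\gamma/2}\,b_n^{2-\gamma}}{\lambda_n}\right)=O_p\left(\frac{n^{\gamma/2}}{\lambda_n}+\left(\frac{\lambda_n}n\right)^{1-\gamma}\right)=o_p(1).$$

Hence $\Pr(\hat u_{n2}\ne0)\to0$. ∎

*Remark 1.* Condition A7 was used only for Lemma 1(ii). Conversely, assume A1–A6, and suppose that the conclusion of Proposition 2 holds for $\lambda_n=0$. With probability tending to one the minimizer is interior, so $\hat W_n=\nabla D_n\hat f(\hat u_n)=O_p(1)$. By (10), every weak limit point $(U,W')$ of $(\hat u_n,\hat W_n)$ satisfies $W'=BCU$. Thus $\hat W_n\to_dW$. So under A1–A6, Proposition 2 holds for all admissible $\lambda_n$ if and only if $\hat W_n\to_dW$.

*Remark 2.* For a fixed design, the first sentence of A3 can be dropped if

$$\lim_{T\to\infty}\limsup_{n\to\infty}\frac1n\sum_i|x_i|^2I(|x_i|>T)=0,$$

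for instance if the design is bounded. Indeed, A7 already gives $\nabla l_i(\beta_0)=0$. The terms discarded at the end of the proof of Lemma 3 total at least $-K|h|^2n^{-1}\sum_i|x_i|^2I(|x_i|>T)$, which is negligible for large $T$. Example 2 shows that the two conditions cannot both be dropped.
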